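\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, paralist}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{The price of additivity in the\\ Kolmogorov-Arnold representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt-Hieber showed that a $\beta$-H\"older function of $d$ variables, $\beta\leq 1,$ can be written as $g(\psi_1(x_1)+\ldots+\psi_d(x_d)),$ with fixed interior functions and an outer function $g$ of H\"older exponent $\beta\log 2/(d\log 3).$ Replacing the sum by a right inverse of the Hilbert curve gives the best possible exponent $\beta/d.$ We prove that no sum attains this exponent, however irregular its terms are. A power of the logarithm is always lost, even if only one variable is split off from the others. Conversely, we construct representations that lose no more than a power of the logarithm. For two variables and monotone interior functions we find the exact threshold for this power, and we show that non-monotone interior functions reduce it by at least one half.
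\end{abstract}

\paragraph{Keywords:} Kolmogorov-Arnold representation theorem; space-filling curves; modulus of continuity; lower bounds; deep ReLU networks.

\section{Introduction}

How much smoothness is lost if the arguments of a function are merged by an addition? The Kolmogorov-Arnold (KA) representation \cite{Kolmogorov1957} builds every continuous function on $[0,1]^d$ from $2d+1$ terms of the form
\begin{align}
	g\circ \Psi, \qquad \Psi(x_1,\ldots,x_d)=\sum_{p=1}^d \psi_p(x_p),
	\label{eq.additive}
\end{align}
but it guarantees nothing beyond continuity for the outer functions $g.$ If the interior functions $\psi_p$ may jump, one term is enough. Schmidt-Hieber found that the outer function can then inherit smoothness from the represented function.

Throughout, $d\geq 2,$ $0<\beta\leq 1,$ and $|\cdot|$ is the maximum norm. A function $f:[0,1]^d\to\R$ is $\beta$-smooth with constant $Q$ if $|f(\bx)-f(\bx')|\leq Q|\bx-\bx'|^\beta$ for all $\bx,\bx'.$

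\begin{thm}[Theorem 2 in \cite{SH2021}]
\label{thm.SH}
There is a monotone map $\phi$ from $[0,1]$ to the Cantor set $\mC$ with the following property. Every $\beta$-smooth $f$ with constant $Q$ satisfies $f(\bx)=g(\sum_{p=1}^d 3^{1-p}\phi(x_p))$ for a function $g:\mC\to\R$ with
\begin{align*}
	|g(t)-g(t')|\leq 2^\beta Q|t-t'|^{\frac{\beta\log 2}{d\log 3}}.
\end{align*}
\end{thm}

Without the requirement that $\Psi$ be a sum, one can do better. The curves of Peano and Hilbert map $[0,1]$ onto $[0,1]^d$ and have H\"older exponent $1/d$ \cite{Milne1980, Bader2013}. If $\gamma$ is such a curve and $\Psi$ is a right inverse, then $f=(f\circ\gamma)\circ\Psi$ and the outer function has exponent $\beta/d.$ For reasons of dimension, no larger exponent is possible. It is remarked in \cite{SH2021} that the Hilbert curve is excluded by additivity. This leaves open whether some other curve is as regular as the Hilbert curve and has an additive right inverse.

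The purpose of this article is to show that there is no such curve, and to measure by how much the exponent $\beta/d$ is missed. For $0\leq\kappa\leq 1,$ set
\begin{align*}
	\omega_\kappa(t):=t^{1/d}\log^\kappa(e^d+1/t), \qquad \omega_\kappa(0):=0.
\end{align*}
The constant $e^d$ only serves to make $\omega_\kappa$ increasing. We call $\Psi:[0,1]^d\to\R$ {\it $\kappa$-admissible} if there is a constant $C$ with
\begin{align}
	|\bx-\bx'|\leq C\omega_\kappa\big(|\Psi(\bx)-\Psi(\bx')|\big), \quad\text{for all} \ \bx,\bx'\in[0,1]^d.
	\label{eq.adm}
\end{align}
By Lemma \ref{lem.equiv} below, this holds exactly if every $\beta$-smooth function has an outer function with modulus of continuity $O(\omega_\kappa^\beta).$ The Hilbert curve gives $\kappa=0.$ For sums \eqref{eq.additive} we obtain the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
interior functions & impossible for & possible for \\ \hline
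arbitrary & $\kappa\leq 1/(5d^3)$ \ (Theorem \ref{thm.main}) & $\kappa>1/(2d)$ \ (Theorem \ref{thm.upper}) \\
monotone & $\kappa\leq 1/(d^2-d)$ \ (Theorem \ref{thm.mono}) & $\kappa>1/d$ \ (Theorem \ref{thm.upper})
\end{tabular}
\end{center}
Thus the exponent in Theorem \ref{thm.SH} can be raised to any number below $\beta/d,$ but not to $\beta/d.$ For $d=2,$ the second row is sharp and the first row shows that monotonicity is a real restriction. In the other cases we do not determine the optimal power of the logarithm.

The main result is the lower bound in the first row. It assumes nothing about the interior functions, not even that they are bounded or measurable. It also holds for all maps $\psi(x_1)+\chi(x_2,\ldots,x_d).$ Counting at one resolution cannot prove such a bound, because the row-by-row enumeration of a finite grid is additive and wastes no space. We show instead that a sum must waste a little space at many different resolutions.

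Section \ref{sec.upper} contains the constructions and Section \ref{sec.lower} the lower bounds. Consequences for deep ReLU networks are drawn in Section \ref{sec.relu}, and earlier work is discussed in Section \ref{sec.lit}.

\section{KA representations with a logarithmic loss}
\label{sec.upper}

We begin by reducing the transfer of smoothness to a property of $\Psi$ alone.

\begin{lem}
\label{lem.equiv}
Fix $\beta\in(0,1].$ A map $\Psi$ is $\kappa$-admissible if and only if for every $\beta$-smooth $f$ there are a constant $C_f$ and a function $g$ on the range of $\Psi$ with $f=g\circ\Psi$ and
\begin{align*}
	|g(t)-g(t')|\leq C_f\,\omega_\kappa(|t-t'|)^\beta.
\end{align*}
In this case $g$ can be defined on all of $\R,$ with $C_f=C^\beta Q.$
\end{lem}

\begin{proof}
The function $\omega_\kappa^\beta$ is increasing and $\omega_\kappa(t)^\beta/t$ is decreasing, so $\omega_\kappa^\beta$ is subadditive. If \eqref{eq.adm} holds, McShane's formula $g(t):=\inf_{\bx}\{f(\bx)+C^\beta Q\,\omega_\kappa(|t-\Psi(\bx)|)^\beta\}$ therefore defines a function with the required properties.

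For the converse, $\Psi$ is injective because the coordinate functions are represented. The functionals
\begin{align*}
	f\mapsto \frac{f(\bx)-f(\bx')}{\omega_\kappa(|\Psi(\bx)-\Psi(\bx')|)^\beta}, \qquad \bx\neq\bx',
\end{align*}
are continuous and pointwise bounded on the Banach space of $\beta$-smooth functions. By the uniform boundedness principle their norms are bounded. Evaluating at $f=|\cdot-\bx'|^\beta$ gives \eqref{eq.adm}.
\end{proof}

The factor $\log 2/\log 3$ in Theorem \ref{thm.SH} arises because a fixed proportion of the line is left empty for each digit. The next lemma describes a number system in which these proportions are summable. We write $a\lesssim b$ if $a/b$ is bounded above by a constant, and $a\asymp b$ if $a\lesssim b\lesssim a.$ In this section the constants may depend on $d$ and $\kappa.$

\begin{lem}
\label{lem.digits}
Let $\theta>0$ and let $B_1,B_2,\ldots$ be positive integers. Set $v_0:=1,$
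\begin{align*}
	v_j:=\frac 1{B_1\cdots B_j}, \qquad w_j:=(1+j^{-\theta})v_j, \qquad \delta_j:=\big(j^{-\theta}-(j+1)^{-\theta}\big)v_j.
\end{align*}
For a sequence $c$ of digits $c_j\in\{0,\ldots,B_j-1\},$ define $t(c):=\sum_j c_jw_j\in[0,2]$ and the integers $N_j(c):=\sum_{i\leq j}c_iv_i/v_j.$ If $N_j(c')-N_j(c)=b\geq 1,$ then
\begin{align*}
	t(c')-t(c)\geq (b-1)w_j+\delta_j.
\end{align*}
\end{lem}

\begin{proof}
Since $B_iw_i=w_{i-1}-\delta_{i-1}$ for $i\geq 2,$ we have
\begin{align}
	\sum_{i=l+1}^{k}(B_i-1)w_i\leq w_l-w_k-\delta_l, \quad\text{for} \ 1\leq l<k.
	\label{eq.telescope}
\end{align}
Adding one to $N_j$ raises some digit $c_l,$ $l\leq j,$ by one and resets $c_{l+1},\ldots,c_j$ from their largest values to zero. By \eqref{eq.telescope}, this increases $\sum_{i\leq j}c_iw_i$ by at least $w_j.$ Again by \eqref{eq.telescope}, the remainder $\sum_{i>j}c_iw_i$ always lies in $[0,w_j-\delta_j].$
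\end{proof}

\begin{thm}
\label{thm.upper}
\ 
\begin{compactitem}
\item[(i)] If $1/d<\kappa\leq 1,$ there is an increasing function $\phi$ such that $\Psi(\bx)=\sum_{p=1}^d 2^{-p}\phi(x_p)$ is $\kappa$-admissible.
\item[(ii)] If $1/(2d)<\kappa\leq 1,$ there are functions $\psi_1,\ldots,\psi_d$ such that $\Psi(\bx)=\sum_{p=1}^d\psi_p(x_p)$ is $\kappa$-admissible.
\end{compactitem}
In both cases $\Psi$ takes values in $[0,2].$
\end{thm}

\begin{proof}
{\it (i):} Let $\theta:=\kappa d-1.$ For each $x\in[0,1]$ fix a binary expansion $x=\sum_{j\geq 1}a_j^x2^{-j},$ taking the finite one if it exists, and set
\begin{align}
	\phi(x):=\sum_{j=1}^\infty (1+j^{-\theta})\,2^{-d(j-1)}a_j^x.
	\label{eq.phi}
\end{align}
Then $\Psi(\bx)=t(c)$ with $B_j=2^d$ and $c_j=\sum_p 2^{d-p}a_j^{x_p}.$ By Lemma \ref{lem.digits}, $t$ preserves the lexicographic order, and so $\phi$ is increasing. If the digit sequences of $\bx$ and $\bx'$ first differ at position $j,$ then $|\bx-\bx'|\leq 2^{1-j}$ and $|\Psi(\bx)-\Psi(\bx')|\geq\delta_j\asymp 2^{-dj}j^{-\kappa d}.$ Since $\omega_\kappa(\delta_j)\asymp 2^{-j},$ \eqref{eq.adm} follows.

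{\it (ii):} We use growing bases and permute the digits. Let $\lambda:=\kappa d,$ $\theta:=2\lambda-1>0$ and $\sigma:=2\lambda/(d^2-d).$ Set $r_j:=1$ for $j\leq 0,$ and
\begin{align*}
	r_j:=2^{-\lceil\sigma\log_2 (j!)\rceil}, \qquad B_j:=r_{j-d}/r_j, \qquad \text{for} \ j\geq 1.
\end{align*}
The $B_j$ are positive integers and $v_j=r_jr_{j-1}\cdots r_{j-d+1}.$ Because $r_{j-i}\asymp j^{\sigma i}r_j$ for $0\leq i\leq d,$ we have $v_j\asymp j^\lambda r_j^d.$ Together with $\delta_j\asymp j^{-2\lambda}v_j,$ this gives
\begin{align}
	r_j^d\asymp j^\lambda\delta_j, \qquad r_{j-d}^d\asymp j^\lambda v_{j-1}.
	\label{eq.balance}
\end{align}
For every $p$ and every $x_p\in[0,1]$ fix an expansion $x_p=\sum_{j=p,p+d,\ldots}a_jr_j$ with $a_j\in\{0,\ldots,B_j-1\}.$

List the numbers $0,\ldots,B_j-1$ in the folded order $0,2,4,\ldots,5,3,1,$ and let $\pi_j(a)\in\{0,\ldots,B_j-1\}$ be the position of $a$ in the list. Neighbouring entries differ by at most two, and so do the last and the first entry. Hence, for any integer $b,$
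\begin{align}
	\pi_j(a)-\pi_j(a')\equiv b \pmod{B_j} \quad\text{implies}\quad |a-a'|\leq 2|b|.
	\label{eq.fold}
\end{align}
Define $\psi_p(x_p):=\sum_{j=p,p+d,\ldots}\pi_j(a_j)w_j,$ so that $\Psi(\bx)=t(c)$ with $c_j=\pi_j(a_j).$

Let $\tau:=|\Psi(\bx)-\Psi(\bx')|$ and suppose that $x_p\neq x_p'.$ Let $j$ be the first index among $p,p+d,\ldots$ with $a_j\neq a_j'.$ Since $N_j(c)\equiv c_j \pmod{B_j},$ the integer $b:=|N_j(c)-N_j(c')|$ is positive. With $b_*:=\min(b,B_j),$ it follows from \eqref{eq.fold} that
\begin{align*}
	|x_p-x_p'|\leq(|a_j-a_j'|+1)r_j\leq 3b_*r_j.
\end{align*}
Set $\tau_*:=\delta_j$ if $b=1,$ and $\tau_*:=b_*v_j/2$ if $b\geq 2.$ Lemma \ref{lem.digits} shows that $\tau_*\leq\tau.$ Moreover, $(b_*r_j)^d\lesssim j^\lambda\tau_*.$ For $b=1$ this is the first relation in \eqref{eq.balance}, and for $b\geq 2$ the second relation gives
\begin{align*}
	(b_*r_j)^d=\Big(\frac{b_*}{B_j}\Big)^dr_{j-d}^d\lesssim \frac{b_*}{B_j}\,j^\lambda v_{j-1}=j^\lambda b_*v_j.
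\end{align*}
Finally, $\tau_*\leq v_{j-1}$ implies $\log(e^d+1/\tau_*)\gtrsim j.$ Thus $|x_p-x_p'|\lesssim j^\kappa\tau_*^{1/d}\lesssim\omega_\kappa(\tau_*)\leq\omega_\kappa(\tau).$
\end{proof}

The gain in $(ii)$ has a geometric explanation. In the usual order of the digits, the curve has to jump back across a whole row after finishing it. In the folded order, it goes out through the even cells and comes back through the odd cells, skipping only one cell at a time. Long rows make these jumps cheap, but they also force the curve to move fast. The two relations in \eqref{eq.balance} balance these effects.

\section{Lower bounds}
\label{sec.lower}

We work on the grid $G:=\{i2^{-n}:0\leq i<2^n\}$ and write $\mu(E):=2^{-n}\#E$ for $E\subseteq G.$ An interval of $G$ is a set of consecutive grid points. A {\it gap} of a finite set $A\subset\R$ is a pair $a<a'$ of consecutive elements, and its length is $a'-a.$ The oscillation of a function on a finite set is its maximum minus its minimum.

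If $\Psi$ is injective on a finite set, we list the points of the set by increasing value of $\Psi$ and call this list the {\it tour}. We think of $\Psi(\bx)$ as the time at which $\bx$ is visited. A {\it step} is a pair $\bx,\bx'$ of consecutive points of the tour. It has {\it length} $|\bx-\bx'|$ and {\it duration} $|\Psi(\bx)-\Psi(\bx')|.$ The durations add up to the oscillation of $\Psi,$ so there cannot be many long steps. The following observation explains why additivity produces them.

\begin{lem}
\label{lem.return}
Let $W\subseteq F\subseteq G$ and let $\Psi(y,\bz)=\psi(y)+\chi(\bz)$ be injective on $F\times G^{d-1}.$ Let $y^+$ and $y^-$ maximize and minimize $\psi$ on $W.$ Suppose that $a<a'$ is a gap of $\chi(G^{d-1})$ with $a'-a>\psi(y^+)-\psi(y^-).$ Then the tour of $F\times G^{d-1}$ has $y=y^+$ at time $a+\psi(y^+),$ has $y=y^-$ at the later time $a'+\psi(y^-),$ and has $y\notin W$ in between. We call this part of the tour a return to $W.$ Returns to $W$ that belong to different gaps have no step in common.
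\end{lem}

\begin{proof}
Let $y\in W.$ If $\chi(\bz)\leq a,$ then $\Psi(y,\bz)\leq a+\psi(y^+).$ Otherwise $\chi(\bz)\geq a'$ and $\Psi(y,\bz)\geq a'+\psi(y^-).$ The return for any later gap starts no earlier than $a'+\psi(y^+)\geq a'+\psi(y^-).$
\end{proof}

We also need \eqref{eq.adm} in inverted form. If $\Psi$ is $\kappa$-admissible and $\bx\neq\bx',$ then
\begin{align}
	|\Psi(\bx)-\Psi(\bx')|\gtrsim\eta(|\bx-\bx'|), \qquad \eta(s):=s^d\log^{-\kappa d}(e/s),
	\label{eq.eta}
\end{align}
with a constant depending on $\Psi.$ To see this, let $s:=|\bx-\bx'|$ and $t:=|\Psi(\bx)-\Psi(\bx')|.$ We may assume that $t\leq 1.$ Then $s\lesssim t^{1/(2d)},$ so that $\log(e^d+1/t)\lesssim\log(e/s),$ and \eqref{eq.eta} follows from \eqref{eq.adm}.

The monotone case is simpler and shows the main mechanism. Here $y^+$ and $y^-$ are the two endpoints of $W,$ so every return has to jump across $W.$

\begin{thm}
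\label{thm.mono}
If $\psi_1,\ldots,\psi_d$ are monotone and $\Psi(\bx)=\sum_p\psi_p(x_p)$ is $\kappa$-admissible, then $\kappa>1/(d^2-d).$ In particular, for $d=2,$ monotone interior functions with this property exist if and only if $\kappa>1/2.$
\end{thm}

\begin{proof}
In view of Theorem \ref{thm.upper}, and since admissibility is preserved if $\kappa$ increases, it suffices to exclude $\kappa=1/(d^2-d).$ Monotonicity implies that $\Psi$ is bounded. Constants may depend on $\Psi,$ but not on $n.$

Let $\delta$ be small and $2^{-n}\leq\delta.$ Set $r:=C\omega_\kappa(\delta),$ with $C$ from \eqref{eq.adm}, and $\ell:=\log^{1/(d-1)}(1/\delta).$ Then $r^d\asymp\delta\ell,$ and points more than $r$ apart have values of $\Psi$ more than $\delta$ apart. For $q=1,2,$ let $A_q$ be the set of values of $\sum_{p\neq q}\psi_p(x_p)$ on the grid. Define
\begin{align*}
	V(\delta):=\Leb(A_1+[0,\delta])+\Leb(A_2+[0,\delta]), \qquad N:=V(\delta)/\delta.
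\end{align*}
Choose $G'\subset G$ with $\#G'\gtrsim 1/r$ and all distances larger than $r.$ Taking the variables in $G'$ shows that $A_q$ contains $\gtrsim r^{1-d}$ points that are more than $\delta$ apart. Next, the translates of $A_q+[0,\delta]$ by the numbers $\psi_q(x_q),$ $x_q\in G',$ are disjoint and lie in a bounded interval. Finally, the translates of $\psi_q(G)+[0,\delta]$ by the numbers $\sum_{p\geq 3}\psi_p(x_p),$ $x_p\in G',$ are disjoint subsets of $A_{3-q}+[0,\delta].$ Therefore,
\begin{align}
	r/\ell\lesssim V(\delta)\lesssim r, \qquad 1\lesssim r^{d-1}N\lesssim\ell, \qquad \Leb(\psi_q(G)+[0,\delta])\lesssim r^{d-2}N\delta.
	\label{eq.packing}
\end{align}

The function $V$ is continuous and piecewise linear. Its right derivative $V'(\delta)$ equals two plus the number of gaps of $A_1$ and $A_2$ that are longer than $\delta.$ There is an $i_0,$ independent of $n,$ such that for $i\geq i_0$ with $2^{-n}\leq(i!)^{-5d}$ we can find
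\begin{align*}
	\delta_i\in\big[(i!)^{-5d},\,i^{3d}(i!)^{-5d}\big] \quad\text{with}\quad \delta_iV'(\delta_i)\geq V(\delta_i)/(2d).
\end{align*}
Otherwise $V$ would grow by a factor of at most $i^{3/2}$ over this interval. But $r$ grows by a factor $\asymp i^3$ and $\ell\lesssim i\log i,$ so that by \eqref{eq.packing} $V$ grows by a factor $\gtrsim i^2/\log i.$

Take $\delta=\delta_i.$ As $N$ is large, one of the sets $A_q$ has $\gtrsim N$ gaps longer than $\delta.$ By \eqref{eq.packing}, $\psi_q(G)$ meets at most $C'r^{d-2}N$ of the intervals $[j\delta,(j+1)\delta),$ for a constant $C'.$ Since $\psi_q$ is monotone, their preimages split $G$ into intervals $W$ on which $\psi_q$ has oscillation less than $\delta.$ Set $\rho:=1/(4C'r^{d-2}N).$ Then $r/\ell\lesssim\rho\lesssim r,$ and in particular $\rho\geq 2^{-n}.$ The intervals with $\mu(W)\geq 2\rho$ cover at least half of $G,$ and each has diameter at least $\mu(W)/2\geq\rho.$

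Apply Lemma \ref{lem.return} with $y=x_q$ and $F=G.$ Each of these intervals $W$ has $\gtrsim N$ returns. A return starts at one endpoint of $W,$ ends at the other, and avoids $W$ in between. It therefore contains a step whose $x_q$-coordinate crosses all of $W.$ Writing $s$ for the length of a step and summing over $W,$ we obtain
\begin{align}
	\sum_{\text{steps with} \ s\geq\rho}s\gtrsim N.
	\label{eq.mono_jumps}
\end{align}

Write $r_i,\ell_i,N_i,\rho_i$ for the quantities that belong to $\delta_i.$ As $\delta_{i-1}/\delta_i\geq i^{2d},$ we have $\rho_{i-1}/\rho_i\gtrsim i/\log i.$ After increasing $i_0,$ this ratio is at least two. Because $\eta(s)/s^2$ is increasing, $\sum_{i:\rho_i\leq s}\eta(\rho_i)/\rho_i\leq 2\eta(s)/s.$ Hence \eqref{eq.mono_jumps} and \eqref{eq.eta} give
\begin{align*}
	\sum_i N_i\frac{\eta(\rho_i)}{\rho_i}\lesssim\sum_{\text{steps}}\eta(s)\lesssim 1.
\end{align*}
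On the other hand, by \eqref{eq.packing},
\begin{align*}
	N_i\frac{\eta(\rho_i)}{\rho_i}\asymp\frac{(r_i^{d-1}N_i)^{2-d}}{\ell_i}\gtrsim\ell_i^{1-d}\asymp\frac1{i\log i}.
\end{align*}
Since $\sum_i 1/(i\log i)$ diverges, letting $n\to\infty$ yields a contradiction.
\end{proof}

Without monotonicity, this argument breaks down in two places. The function $\psi$ may have a large oscillation on every short interval, so that Lemma \ref{lem.return} does not apply. And $y^+$ and $y^-$ may lie at the same end of $W,$ so that a return needs no long step. The folded order exhibits both effects. We will show that a function which keeps switching between distant values produces long steps for a different reason. This allows us to pass to a subset of the grid on which the oscillation of $\psi$ is controlled over many scales.

\begin{thm}
\label{thm.finite}
Let $M\geq 1,$ $\psi:G\to[0,M]$ and $\chi:G^{d-1}\to[0,M].$ Suppose that $\Psi(y,\bz)=\psi(y)+\chi(\bz)$ satisfies
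\begin{align}
	|\Psi(\bx)-\Psi(\bx')|\geq|\bx-\bx'|^d, \quad\text{for all} \ \bx,\bx'\in G^d.
	\label{eq.sep}
\end{align}
Then $n\leq C_dM^{5d^2-1},$ where $C_d$ depends only on $d.$
\end{thm}

\begin{proof}
There are five parts. In (A) we bound the number of values that $\psi$ and $\chi$ take at a given precision. In (B) we deduce that $\chi$ has many approximate local maxima and many gaps. The maxima are used in (C) to show that an upper envelope of $\psi$ is stable, and in (D) this gives the regular subset. In (E), the gaps and Lemma \ref{lem.return} bound the number of scales on which such a subset can exist.

Constants depend only on $d.$ Let $L$ be the smallest power of two with $L\geq 3\cdot 2^dM,$ and set $K:=8L.$ The {\it size} $s$ of a step is the $d$-th root of its duration. By \eqref{eq.sep}, the size is at least the length. For $F\subseteq G$ and $\rho>0,$ define
\begin{align*}
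	J_F(\rho):=\rho^{d-1}\sum_{\text{steps with} \ s\geq\rho}s,
\end{align*}
where the sum is over the tour of $F\times G^{d-1}.$ The durations add up to at most $2M.$ Summing a geometric series for each step, we get for every $c>0,$
\begin{align}
	\sum_{k\in\mathbb{Z}}J_F(c2^{-k})\leq 2\sum_{\text{steps}}s^d\leq 4M.
	\label{eq.budget}
\end{align}

{\it (A):} Let $0\leq k\leq n$ and $r=2^{-k}.$ A {\it cell} of level $k$ is an interval $[ir^d,(i+1)r^d),$ $i\in\mathbb{Z}.$ Write $\nu_k(S)$ for the number of these cells that meet $S\subset\R.$ We claim that
\begin{align}
	\nu_k(\psi(G))\leq L/r, \qquad \sum_P\nu_k(\chi(P))\leq Lr^{1-d},
	\label{eq.cover}
\end{align}
where $P$ runs through the $r^{1-d}$ half-open dyadic cubes of side $r$ in $G^{d-1}.$

The range of $\Psi$ meets at most $3Mr^{-d}$ cells, and points mapped into the same cell are less than $r$ apart. For the first bound, choose one $y$ for each cell met by $\psi(G),$ and combine it with each of the $r^{1-d}$ points $\bz$ whose coordinates are multiples of $r.$ Pairs $(y,\bz)$ that $\Psi$ maps into the same cell have the same $\bz,$ so there are at most two of them. Thus $\nu_k(\psi(G))\leq 6M/r.$

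For the second bound, choose one $\bz\in P$ for each $P$ and each cell met by $\chi(P),$ and combine it with each of the $1/r$ multiples $y$ of $r.$ Pairs mapped into the same cell have the same $y.$ Their components $\bz$ lie in at most $2^{d-1}$ cubes, with at most two in each cube. The sum in \eqref{eq.cover} is therefore at most $3\cdot 2^dMr^{1-d}.$

{\it (B):} Let $R=2^{-l}$ with $l\leq n$ and $KR\leq 1.$ Call $\bz\in G^{d-1}$ an {\it $R$-summit} if
\begin{align*}
	\chi(\bz')\leq\chi(\bz)+(KR)^d, \quad\text{for all} \ \bz'\in G^{d-1} \ \text{with} \ |\bz'-\bz|\leq R.
\end{align*}
We claim that there are at least $\frac12(KR)^{1-d}$ such summits with mutual distances larger than $2R.$

Apply \eqref{eq.cover} with $r=KR.$ For at least half of the cubes $P,$ the set $\chi(P)$ meets at most $2L$ cells. Start at the center of such a cube. As long as the current point is not a summit, move by at most $R$ to a point where $\chi$ is larger by more than $r^d.$ If $2L$ moves were possible, we would stay within distance $2LR=r/4$ of the center and find $2L+1$ values of $\chi$ in different cells. Hence there is a summit within distance $r/4$ of the center. The summits obtained from different cubes are at least $r/2>2R$ apart, and the claim follows.

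Next, let $b\geq 2^{-n}$ be a power of two with $Kb\leq 1/2,$ and let $\Gamma(b)$ be the number of gaps of $A:=\chi(G^{d-1})$ that are longer than $b^d.$ The set $A+[0,b^d]$ has $\Gamma(b)+1$ components, and by \eqref{eq.cover} its measure is at most $2Lb=Kb/4.$ By \eqref{eq.sep}, $A$ contains $(Kb)^{1-d}$ points that are at least $(Kb)^d$ apart. Consequently,
\begin{align*}
	Kb\leq\Leb\big(A+[0,(Kb)^d]\big)\leq Kb/4+(\Gamma(b)+1)(Kb)^d.
\end{align*}
Since $(Kb)^{1-d}\geq 2,$ this shows that
\begin{align}
	\Gamma(b)\geq\tfrac14(Kb)^{1-d}.
	\label{eq.gaps}
\end{align}

{\it (C):} For a cell $T$ of level $k$ that meets $\psi(G),$ let $H(T)$ be the smallest interval of $G$ containing $\psi^{-1}(T).$ By \eqref{eq.sep}, its diameter is less than $2^{-k}.$ Define the envelope
\begin{align*}
	u_k(y):=\max\big\{\sup T: \ T \ \text{is a cell of level} \ k \ \text{with} \ y\in H(T)\big\}.
\end{align*}
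The cells are nested, and so $\psi<u_{k+1}\leq u_k.$ The function $u_k$ changes only at the ends of the intervals $H(T).$ By \eqref{eq.cover}, $G$ therefore splits into at most $3L2^k$ intervals on which $u_k$ is constant.

For $R=2^{-l}$ with $l<n$ and $KR\leq 1,$ let
\begin{align*}
	D_l:=\big\{y\in G: \ u_l(y)-u_{l+1}(y)>2(KR)^d\big\}.
\end{align*}
We show that for every $\theta>0,$
\begin{align}
	\mu(D_l)\leq 9L\theta+2(K/\theta)^{d-1}J_G(\theta R).
	\label{eq.drop}
\end{align}
The set $D_l$ is a disjoint union of at most $9L/R$ intervals $I$ on which both $u_l$ and $u_{l+1}$ are constant. Those with $\mu(I)<\theta R$ contribute at most $9L\theta.$ Consider one of the others, and let $T$ be the cell of level $l$ with $\sup T=u_l$ on $I.$ Then $I\subseteq H(T)$ and
\begin{align}
	\psi(y)<u_{l+1}(y)<\inf T-(KR)^d, \quad\text{for all} \ y\in I.
	\label{eq.hole}
\end{align}
The endpoints $y_0,y_1$ of $H(T)$ satisfy $\psi(y_0),\psi(y_1)\in T.$ They therefore lie outside $I,$ on opposite sides.

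Let $\bz$ be one of the separated $R$-summits from (B), and consider the part of the tour of $G^d$ between $(y_0,\bz)$ and $(y_1,\bz).$ Each of its points $(y,\bz')$ has $\Psi(y,\bz')\in T+\chi(\bz).$ By \eqref{eq.sep}, this implies $|\bz'-\bz|<R,$ and since $\bz$ is a summit,
\begin{align*}
	\psi(y)\geq\inf T+\chi(\bz)-\chi(\bz')\geq\inf T-(KR)^d.
\end{align*}
Thus $y\notin I$ by \eqref{eq.hole}. One of the steps must therefore jump from one side of $I$ to the other, and its size is at least $\mu(I)\geq\theta R.$ Assign this step to the pair $(I,\bz).$

A step can be assigned to only one of the summits, because they are more than $2R$ apart. The intervals assigned to it are disjoint and lie strictly between the $y$-coordinates of its endpoints, so their total measure is at most its size. Summing over all pairs gives
\begin{align*}
	\tfrac12(KR)^{1-d}\sum_{I:\,\mu(I)\geq\theta R}\mu(I)\leq(\theta R)^{1-d}J_G(\theta R),
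\end{align*}
which proves \eqref{eq.drop}.

{\it (D):} Let $m$ be a positive integer. We claim that there is a constant $C_0$ such that, whenever
\begin{align}
	n\geq C_0L^{2d-1}m^d,
	\label{eq.n_large}
\end{align}
there are levels $k_0\geq 0$ and $k_1=k_0+m\leq n$ and a set $F\subseteq G$ with the following properties, where $h:=2^{-k_1}.$
\begin{compactitem}
\item[(a)] $F$ has at least $1/(8h)$ points, and they are at least $h$ apart.
\item[(b)] For every $r=2^{-k},$ $k_0\leq k\leq k_1,$ the set $F$ splits into at most $3L/r$ groups of consecutive points, on each of which $\psi$ has oscillation at most $(2Kr)^d.$ We call them $r$-groups.
\end{compactitem}

Take $\theta:=1/(36Lm),$ so that $K/\theta=288L^2m.$ If $C_0$ is large enough, the integers $l$ with $\log_2K\leq l<n$ contain at least $32M(K/\theta)^{d-1}$ disjoint blocks of $m$ consecutive numbers. By \eqref{eq.budget}, one block $k_0\leq l<k_1$ satisfies $\sum_lJ_G(\theta2^{-l})\leq\frac18(\theta/K)^{d-1}.$ By \eqref{eq.drop}, the set $E:=G\setminus\bigcup_{k_0\leq l<k_1}D_l$ then has $\mu(E)\geq 1/2.$ For $y\in E$ and $k_0\leq k\leq k_1,$
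\begin{align}
	0\leq u_k(y)-u_{k_1}(y)\leq\sum_{l\geq k}2(K2^{-l})^d\leq 3(K2^{-k})^d.
	\label{eq.stable}
\end{align}

The set $E$ meets at least $1/(2h)$ of the intervals $[ih,(i+1)h).$ Restricting $i$ to a suitable residue class modulo four, we find at least $1/(8h)$ points of $E$ that are more than $3h$ apart. For each such point $y,$ let $T$ be the cell attaining the maximum in the definition of $u_{k_1}(y),$ and choose $y^*\in\psi^{-1}(T).$ Let $F$ be the set of all $y^*.$ Since $|y^*-y|<h,$ the map $y\mapsto y^*$ preserves the order and (a) holds. Moreover, $0<u_{k_1}(y)-\psi(y^*)\leq h^d.$ With \eqref{eq.stable}, this gives
\begin{align*}
	0<u_k(y)-\psi(y^*)\leq 4(K2^{-k})^d\leq(2K2^{-k})^d.
\end{align*}
Grouping the points $y^*$ according to the interval of constancy of $u_k$ that contains $y$ proves (b).

{\it (E):} We show that (a) and (b) force $m\leq C_1L^{5d-2}$ for a constant $C_1.$ Then \eqref{eq.n_large} must fail for $m=\lfloor C_1L^{5d-2}\rfloor+1.$ This means that $n\lesssim L^{5d^2-1}\asymp M^{5d^2-1},$ which is the assertion.

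For $r=2^{-k},$ set
\begin{align*}
	\rho:=\frac r{96L}, \qquad \bar r:=2^{10}KLr, \qquad b:=4K\bar r.
\end{align*}
All but $O(\log L)$ of the levels $k_0\leq k\leq k_1$ satisfy $\rho\geq h,$ $\bar r\leq 2^{-k_0}$ and $Kb\leq 1/2.$ Fix such a level.

We first construct the sets $W$ for Lemma \ref{lem.return}. By (b) and \eqref{eq.sep}, an $r$-group has diameter at most $2Kr,$ and so it has at most $3Kr/h$ points. Call it long if its diameter is at least $\rho.$ The other $r$-groups contain at most $(3L/r)(2\rho/h)=1/(16h)$ points altogether. Hence the long groups contain at least $1/(16h)$ points. Go through the long groups from left to right and collect them into batches, closing a batch as soon as it has more than $3Kr/h$ points. A batch has at most $6Kr/h$ points, so at least $1/(96Kr)-1/2$ batches are closed.

For each closed batch, let $W$ consist of all points of $F$ from its first to its last point. At most $3L/\bar r$ of these sets are not contained in a single $\bar r$-group. We discard them and call the others {\it windows}. Since $Kr\leq 2^{-10},$ the number of windows is at least
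\begin{align*}
	\Big(\frac1{96}-\frac1{2048}-\frac3{1024}\Big)\frac1{Kr}\geq\frac1{200Kr}.
\end{align*}
The windows have disjoint convex hulls. Each window begins and ends with a long $r$-group and has diameter larger than $2Kr.$ By \eqref{eq.sep} and (b), the points $y^\pm$ of a window $W$ satisfy
\begin{align}
	(2Kr)^d<\psi(y^+)-\psi(y^-)\leq(2K\bar r)^d\leq b^d/4.
	\label{eq.window}
\end{align}

By Lemma \ref{lem.return}, every gap of $A$ longer than $b^d$ gives a return to $W$ in the tour of $F\times G^{d-1}.$ Say that a step touches $W$ if the closed segment between the $y$-coordinates of its endpoints meets the convex hull of $W.$ We claim that each of these returns contains a step of size at least $\rho$ that touches $W.$

If the return is a single step, its duration is at least $3b^d/4\geq\rho^d,$ and the claim holds. Otherwise, suppose that all of its steps touching $W$ have size less than $\rho.$ The intermediate points have $y\in F\setminus W,$ so they lie to the left or to the right of $W.$ No step can cross $W,$ and hence they all lie on the same side. Considering the first and the last step, we see that $y^+$ and $y^-$ are both at distance less than $\rho$ from the same endpoint of $W.$ They then belong to the same long $r$-group, and (b) contradicts \eqref{eq.window}. This proves the claim.

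Every window is thus touched by at least $\Gamma(b)$ different steps of size at least $\rho.$ A step of size $s\geq\rho$ touches at most $2+s/\rho\leq 3s/\rho$ windows. Using \eqref{eq.gaps} and $Kb\asymp L^4r,$ we find
\begin{align*}
	J_F(\rho)\geq\frac{\rho^d}3\cdot\frac{\Gamma(b)}{200Kr}\gtrsim\Big(\frac rL\Big)^d\,\frac{(L^4r)^{1-d}}{Lr}=L^{3-5d}.
\end{align*}
This holds for $m-O(\log L)$ levels $k,$ always with the same set $F.$ By \eqref{eq.budget}, $m\lesssim ML^{5d-3}+\log L\lesssim L^{5d-2}.$
\end{proof}

The main result is now a short consequence.

\begin{thm}
\label{thm.main}
Let $\psi:[0,1]\to\R$ and $\chi:[0,1]^{d-1}\to\R$ be arbitrary functions. Then $\Psi(\bx)=\psi(x_1)+\chi(x_2,\ldots,x_d)$ is not $\kappa$-admissible for any $\kappa\leq 1/(5d^3).$ In particular, for every $\beta\in(0,1]$ there is a $\beta$-smooth function that cannot be written as $g\circ\Psi$ with $g$ H\"older continuous of exponent $\beta/d$ on the range of $\Psi.$
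\end{thm}

\begin{proof}
Suppose that $\Psi$ is $\kappa$-admissible. We first reduce to bounded functions. By Baire's theorem, there is a $j$ such that $\{|\psi|\leq j\}$ is dense in an interval and $\{|\chi|\leq j\}$ is dense in a cube. For each $y$ in this interval, choose a sequence $y_i\to y$ with $|\psi(y_i)|\leq j$ along which $\psi$ converges, and take the limit as the new value of $\psi$ at $y.$ Do the same for $\chi.$ Since $\omega_\kappa$ is continuous, the new functions still satisfy \eqref{eq.adm} on a subcube of $[0,1]^d.$ After rescaling this subcube and adding constants, we may assume that $\psi$ and $\chi$ are bounded and non-negative.

By \eqref{eq.eta}, there is a constant $C'$ such that $C'n^{\kappa d}\Psi$ satisfies \eqref{eq.sep} for every $n\geq 1.$ Theorem \ref{thm.finite} gives $n\lesssim n^{\kappa d(5d^2-1)}$ for all $n.$ Hence $\kappa\geq 1/(5d^3-d)>1/(5d^3).$ The last statement follows from Lemma \ref{lem.equiv} with $\kappa=0.$
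\end{proof}

For $\beta=1,$ the counterexample is explicit. Condition \eqref{eq.adm} only involves the outer functions of the coordinates, so one of the linear functions $f(\bx)=x_p$ has no outer function of exponent $1/d.$

\section{Deep ReLU networks and the sensitivity of the sum}
\label{sec.relu}

The network in Theorem 3 of \cite{SH2021} has one deep branch for each input variable. The branches extract $n$ binary digits, a single unit adds their outputs, and one wide layer applies the outer function. Its number of parameters is not affected by our results, because the knots of the wide layer are adapted to the Cantor set. The smoothness of the outer function governs something else, namely the effect of an error in the summation unit.

Let $\Psi:G^d\to[0,1]$ be the value of this unit as a function of the extracted digits. Define its sensitivity by
\begin{align*}
	\Lambda(\Psi):=\max_{\bx\neq\bx'}\frac{|\bx-\bx'|}{|\Psi(\bx)-\Psi(\bx')|^{1/d}}.
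\end{align*}
For injective $\Psi$ and $\beta$-smooth $f,$ let $\widetilde g$ interpolate the points $(\Psi(\bx),f(\bx))$ linearly, with constant continuation on both sides. This is one ReLU layer with $2^{nd}$ units. By concavity of $t\mapsto t^{\beta/d},$
\begin{align*}
	\big|\widetilde g(\Psi(\bx)+\xi)-f(\bx)\big|\leq Q\Lambda(\Psi)^\beta|\xi|^{\beta/d}, \quad\text{for all} \ \bx\in G^d, \ \xi\in\R.
\end{align*}
No other choice of outer functions gives a smaller constant for all $f.$ To see this, take $f=|\cdot-\bx|^\beta$ and $\xi=\Psi(\bx')-\Psi(\bx)$ for a pair attaining the maximum.

The Hilbert curve gives a sensitivity that is bounded in $n.$ In \cite{SH2021}, changing the last digit of $x_d$ changes the sum by $2\cdot3^{-nd},$ so that $\Lambda(\Psi)\geq 2^{-1/d}(3/2)^n.$ For networks with separate branches, the best achievable growth is polynomial.

\begin{thm}
\label{thm.relu}
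\ 
\begin{compactitem}
\item[(i)] Every $\Psi:G^d\to[0,1]$ of the form $\psi(x_1)+\chi(x_2,\ldots,x_d)$ has $\Lambda(\Psi)\geq c_d\,n^{1/(5d^3)},$ where $c_d>0$ depends only on $d.$
\item[(ii)] For every $\kappa>1/(2d)$ there are additive maps $\Psi:G^d\to[0,1]$ with $\Lambda(\Psi)=O(n^\kappa).$ For $\kappa>1/d,$ they can be taken to be linear combinations of the $nd$ binary digits.
\end{compactitem}
\end{thm}

\begin{proof}
{\it (i):} After subtracting their minima, $\psi$ and $\chi$ take values in $[0,1].$ If $\Lambda(\Psi)$ is finite, multiply both functions by $M:=\Lambda(\Psi)^d,$ which is at least $2^{-d},$ and apply Theorem \ref{thm.finite} with $\max(M,1)$ in place of $M.$

{\it (ii):} Restrict the maps in Theorem \ref{thm.upper} to $G^d,$ divide by two and use \eqref{eq.eta}. The last claim follows from \eqref{eq.phi}.
\end{proof}

Changing only the weights with which the digits are added thus reduces the sensitivity from exponential to polynomial in $n.$ A bounded sensitivity cannot be reached by making the branches wider or deeper, or by using other activation functions. It requires that every input variable interacts with another one before the summation.

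\section{Related literature}
\label{sec.lit}

The closest work is \cite{SH2021}, from which we take the setting and the idea of separating the digit blocks by gaps. Connections between the KA representation and space-filling curves were studied earlier in \cite{SprecherDraghici2002}. Functions of the form \eqref{eq.additive} are also called nomographic. That every function is nomographic if no regularity is required goes back at least to \cite{Buck1979}. Such representations are used for computation over wireless channels, where the channel itself performs the addition \cite{Goldenbaum2013}.

Part $(i)$ of Theorem \ref{thm.upper} is a simple modification of Theorem \ref{thm.SH}, based on the classical Cantor sets of positive measure. A similar device, with increasingly rare guard digits, appears in analog coding \cite{Taherzadeh2012}. The order $0,2,4,\ldots,3,1$ in part $(ii)$ is the usual way to lay out a ring with short wires \cite{DallyTowles2004}. We are not aware of an earlier use of it for interior functions.

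The classical negative results on superpositions assume that the interior functions are smooth, see \cite{VitushkinHenkin1967}. Approximation results based on the KA representation often take regularity of the outer function as a hypothesis \cite{LaiShen2021}. For space-filling curves, the quantity $\Lambda(\Psi)^d$ is known as the worst-case locality. Lower bounds for general curves, such as those in \cite{Gotsman1996, Haverkort2010}, are necessarily constants, since they also apply to the Hilbert curve. The discontinuities of the Morton order, which is one particular additive order, are studied in \cite{Burstedde2015}. To our knowledge, Theorem \ref{thm.finite} is the first lower bound that separates all additive maps from the Hilbert curve.

A related endpoint question is Arnold's problem on H\"older maps from a square onto a cube. There the critical exponent turned out to be attained \cite{BadgerPalmer2026, Shchepin2026}. For curves with an additive right inverse, Theorem \ref{thm.main} gives the opposite answer. The smallest possible power of the logarithm lies between $1/(5d^3)$ and $1/(2d),$ and we do not expect the lower value to be sharp.

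\end{document}
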